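# UNIVERSALITY OF ALL BREGMAN KERNELS ON A UNIFORMLY CONVEX BANACH SPACE AND CYCLES OF INERTIAL PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial Bregman methods in Banach spaces are usually analyzed with vanishing or safeguarded weights. We ask what a good choice of the norm, or of the Bregman kernel, can guarantee instead. We construct a separable Banach space $E$, uniformly smooth and $p$-uniformly convex for some $p$, on which every continuous coercive convex function $f$ is universal: modulo affine functions, every convex function on $\mathbb R^k$ is a locally uniform limit of positive multiples of finite-dimensional affine slices of $f$. We apply this to anchored cyclic Bregman projections on $E$ with a constant-coefficient extrapolation rule of memory $m$. If $f$ is also strictly convex and differentiable, every rule other than a convex average of past gradients has a nonconstant cycle on $m+2$ segments with a common endpoint, for all sufficiently small anchor weights. Convex averages with positive weight on the current iterate converge strongly for the kernel $\|\cdot\|^p/p$ under the usual Halpern conditions.

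**Keywords and Phrases:** Bregman distance, inertial method, cyclic Bregman projections, common fixed point, uniformly convex Banach space, renorming.

**2020 Mathematics Subject Classification:** 47J25, 46B03, 46B20, 52A41, 65K15.

## 1. Introduction

Let $E$ be a $p$-uniformly convex and uniformly smooth Banach space, let $f_p(x)=\|x\|^p/p$, and let $J_E^p=\nabla f_p$ be the duality mapping. Given a nonempty closed convex set $\Xi\subset E$ and an anchor $u\in E$, the bilevel problem
$$\text{find } z\in\Xi \text{ such that } \langle J_E^pz-J_E^pu,\,x-z\rangle\ge0\quad\forall x\in\Xi \tag{1.1}$$
is solved by the Bregman projection $z=\Pi_\Xi u$.

Ceng, Rehman, Ghosh, Yao and Zhao [5] treat the case in which $\Xi$ is described by a pseudomonotone variational inequality, a split constraint, and finitely many Bregman relatively nonexpansive mappings visited cyclically. Their method builds on the Hilbert space method of [4] and has the following outline.

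**Algorithm 1.1** (Refer to [5, Algorithm 3.1]).

**Step 1.** Find the extrapolated point $g_n$ from
$$J_E^pg_n=(1-\theta_n)J_E^px_n+\theta_nJ_E^p(2x_n-x_{n-1}). \tag{1.2}$$

**Step 2.** Apply two line searches with Bregman projections, and a relaxed step with one of the mappings.

**Step 3.** Average with $J_E^pu$, using a weight $\alpha_n\to0$, and project to obtain $x_{n+1}$.

The convergence theorem of [5] assumes $\theta_n=O(\alpha_n)$, so the inertia dies out. In Hilbert spaces this is not intrinsic: Alvarez and Attouch [1] allow any constant weight in $[0,1/3)$ in the proximal point method.

The difficulty outside Hilbert spaces is that extrapolation produces Bregman distances between the wrong pairs of points. To compare them with the right ones, one assumes a scale-free inequality for the kernel, such as a positive symmetry coefficient [15] or triangle scaling [11, 13]. Ganichev and Kalton [10] established an inequality of this kind, their property $(\Gamma)$, in Schatten classes and in many Banach lattices. In the other direction, Dragomir, Taylor, d'Aspremont and Bolte [7] showed that Bregman gradient methods cannot be accelerated when an adversary chooses the kernel.

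On a given Banach space, however, the user chooses the kernel, and the theorems of Enflo [8] and Pisier [17] show how much a change of norm can repair. So the question is what the *best* kernel can guarantee. We show that on one space of the class considered in [5], the best kernel is as bad as the worst convex function.

(i) There is a separable space $E$, uniformly smooth and $p$-uniformly convex for some $p$, such that every convex function on $\mathbb R^k$ is a blow-up of every continuous coercive convex function on $E$ (Theorem 3.1). In particular, it is a blow-up of every equivalent norm.

(ii) Hence no differentiable kernel on $E$ satisfies a linear inequality between Bregman distances, on all affine images of a finite configuration, unless all differentiable convex functions do (Corollary 3.1).

(iii) On $E$, for every strictly convex differentiable kernel, each constant-coefficient extrapolation rule that is not a convex average of past gradients makes cyclic Bregman projections cycle on some consistent problem, for all small anchor weights (Theorem 3.2). For (1.2) with any constant weight in $(0,1)$, three segments suffice.

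(iv) For $f_p$, convex averages with positive weight on the current iterate solve (1.1) for finite intersections of closed convex sets (Theorem 3.3).

Statement (iii) concerns the projection scheme in Algorithm 3.1 below, which has no line search or relaxation. Statement (iv) is a standard Halpern-type argument, included to show where (iii) stops.

The construction borrows several ideas. The Hilbert norms that depend on an end of a tree are modeled on the uniformly bounded representations of Pytlik and Szwarc [18]. The truncation by analytic continuation comes from the weak amenability of free groups [6, 18]. The closest construction known to us is in the preprint [20], where local seminorms on tree-like balls of finite graphs yield a superreflexive space whose sphere does not embed uniformly into Hilbert space. Lemma 3.2 follows the same general plan, in a vector-valued and equivariant form. The passage from an average to a single slice uses concentration in the manner of Gromov and Milman [12]. To our knowledge, Theorems 3.1 and 3.2 are new.

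Section 2 collects the tools. Section 3 constructs the space and proves the main results. Section 4 gives examples, and Section 5 states two open questions.

## 2. Preliminaries

Spaces are real unless stated otherwise. A *kernel* on $E$ is a continuous convex function $f:E\to\mathbb R$ with $f(x)\to\infty$ as $\|x\|\to\infty$. It is *regular* if it is also strictly convex and Gâteaux differentiable. Every equivalent norm is a kernel. If that norm is smooth and strictly convex, its powers with exponent greater than one are regular kernels.

For differentiable $f$, the Bregman distance $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ satisfies
$$\langle\nabla f(y)-\nabla f(x),x-z\rangle=D_f(z,y)-D_f(z,x)-D_f(x,y). \tag{2.1}$$
If $E$ is $p$-uniformly convex and uniformly smooth, then $D_{f_p}(x,y)\ge c\|x-y\|^p$ for some $c>0$, and $J_E^p$ is uniformly continuous on bounded sets; see [5, Section 2].

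A convex function $g:\mathbb R^k\to\mathbb R$ is a *blow-up* of $f$ if there are affine maps $L_\nu:\mathbb R^k\to E$, numbers $\lambda_\nu>0$ and affine functions $\ell_\nu$ such that
$$\lambda_\nu\,f\circ L_\nu-\ell_\nu\to g\quad\text{uniformly on bounded sets}. \tag{2.2}$$
We call $f$ *universal* if every convex function on every $\mathbb R^k$ is a blow-up of $f$.

For $K\ge1$, a seminorm $q$ *satisfies* $(P_K)$ if
$$q(x+y)^2+q(x-y)^2\le2K\big(q(x)^2+q(y)^2\big)\quad\forall x,y.$$
This property passes to subspaces, quotients, $\ell_2$-sums, vector-valued $L_2$ spaces and compositions with linear maps. If $q$ satisfies $(P_K)$ and $q\le q'\le Cq$, then $q'$ satisfies $(P_{C^2K})$.

**Lemma 2.1** (See [14, 8, 17, 2]). A Banach space satisfying $(P_K)$ with $K<2$ is uniformly non-square. Hence it is reflexive and has an equivalent norm that is uniformly smooth and $p$-uniformly convex for some $p\ge 2$.

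**Lemma 2.2** (See [19, Theorems 10.8 and 24.5]). Let $g_\nu,g:\mathbb R^k\to\mathbb R$ be convex, with $g_\nu\to g$ on a dense set. Then $g_\nu\to g$ uniformly on bounded sets, and $\nabla g_\nu(t)\to\nabla g(t)$ at each point where all these gradients exist.

**Lemma 2.3** (Stegall's principle; see [16, Section 5]). If $f$ is a kernel on a reflexive space $E$, there are $\xi\in E^*$ and $x_0\in E$ such that every minimizing sequence of $f-\xi$ converges in norm to $x_0$.

**Lemma 2.4** (Efron–Stein inequality; see [3, Theorem 3.1]). Let $\Phi$ be a bounded function of independent random variables $h_1,\dots,h_n$. Let $\Phi^{(i)}$ be its value when $h_i$ is replaced by an independent copy. Then $\operatorname{Var}\Phi\le\sum_i\mathbb E(\Phi-\Phi^{(i)})_+^2$.

**Lemma 2.5.** Let $q_0,\dots,q_l$ and $h$ be seminorms. Suppose that $h$ satisfies $(P_K)$, that $q_l\le Mh$, and that
$$q_j(x+y)^2+q_j(x-y)^2\le2K\big(q_{j+1}(x)^2+q_{j+1}(y)^2\big)\qquad(0\le j<l).$$
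Then, for $\delta>0$, the seminorm $q=\big(\frac1l\sum_{j<l}q_j^2+\delta h^2\big)^{1/2}$ satisfies $(P_{K(1+M^2/(l\delta))})$.

*Proof.* Add the inequalities and use $\frac1l\sum_{j=1}^lq_j^2+\delta h^2\le q^2+\frac{M^2}{l}h^2\le\big(1+\frac{M^2}{l\delta}\big)q^2$. ∎

The next lemma is a stable form of the identity in Ficken's characterization of inner product spaces [9].

**Lemma 2.6.** For each $\eta>0$ there is $K>1$ such that, in every normed space satisfying $(P_K)$,
$$\|x\|=\|y\|,\quad 0\le t\le1\quad\Longrightarrow\quad\|x-ty\|\le(1+\eta)\|y-tx\|.$$

*Proof.* Otherwise there are counterexamples $x_n,y_n,t_n$ with $\|x_n\|=\|y_n\|=1$ and constants $K_n\to1$. The two vectors are linearly independent. Identify their span with $\mathbb R^2$ so that, along a subsequence, the norms converge to a norm $|\cdot|$. This norm satisfies $(P_1)$, hence the parallelogram law, so it is Euclidean.

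Put $a_n=x_n+y_n$ and $b_n=x_n-y_n$. We may assume that these vectors and their directions converge. The limiting directions are orthogonal. This is clear if both limits are nonzero. Suppose $b_n\to0$. The convex function $\tau\mapsto\|a_n+\tau b_n\|$ equals $2$ at $\tau=\pm1$, so it is at least $2$ for $|\tau|\ge1$. Thus $|a+\tau b|\ge2=|a|$ for all $\tau$, where $a=\lim a_n$ and $b$ is the limiting direction of $b_n$. So $a\perp b$. The case $a_n\to0$ is symmetric.

The vectors $x_n-t_ny_n$ and $y_n-t_nx_n$ equal $\frac{1-t_n}2a_n\pm\frac{1+t_n}2b_n$. Hence the ratio of their norms tends to $1$, a contradiction. ∎

## 3. Main results

The first lemma produces a nearly Hilbertian space whose isometries force prescribed values on every invariant convex function. The matrix $W$ in it need not be positive semidefinite.

**Lemma 3.1.** Let $K>1$, let $I$ be a nonempty finite set, and let $0<\psi_-\le\psi_+$. For all sufficiently large $T$ and every symmetric matrix
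$$W:I\times I\to[1-\psi_+/T,\ 1-\psi_-/T],$$
there are a Banach space $Y$ satisfying $(P_K)$, a group $G$ of linear isometries of $Y$, a unit vector $v$ and a linear map $\Theta:\mathbb R^I\to Y$ such that

(i) $\tau(i)v\in\overline{\operatorname{conv}}\,(G\,\Theta\tau)$ for all $\tau\in\mathbb R^I$ and $i\in I$;

(ii) $\Theta(W(i,\cdot))\in\overline{\operatorname{conv}}\,(Gv)$ for all $i\in I$.

*Proof.* Take the tree in which each vertex has countably infinitely many edges of each type $i\in I$. Call the two classes of its bipartition *points* and *blocks*, and identify a block with the set of adjacent points. The type of a point in a block is the type of the edge joining them. Let $G$ be the group of automorphisms preserving types and classes. It is transitive on points, and the stabilizer of a point is transitive on the edges of each type at that point. It acts on functions by translation.

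For points $x\ne y$ of one block, of types $i$ and $j$, put $w(x,y)=W(i,j)$, and put $w(x,x)=1$. For arbitrary points, let $d(x,y)$ be the number of blocks on the path from $x$ to $y$. Let $\varphi(x,y)$ be the product of the weights $w$ of consecutive points on this path, with $\varphi(x,x)=1$. We assume $T\ge2\psi_+$. Then $w\ge1/2$ and $0<\varphi\le r^d$, where $r=1-\psi_-/T$.

Suppose a function $u$ on a block $c$ is the sum of a function $(t_i)_{i\in I}$ of the type and a function $u'\in\ell_2(c)$. This decomposition is unique, and we put
$$|u|_c^2=\sum_{i\in I}(t_i-\bar t\,)^2+\|u'\|_2^2,$$
where $\bar t$ is the mean of the $t_i$. For other $u$ put $|u|_c=\infty$. With $C_0=\psi_+\sqrt{|I|+1}$,
$$|u(x)-u(y)|\le2|u|_c,\qquad|w(x,\cdot)|_c\le C_0/T\qquad(x,y\in c). \tag{3.1}$$

Fix an end $o$ of the tree. Write $x\preceq y$ if $y$ lies on the ray from $x$ to $o$. Let $x_c$ be the point following a block $c$ toward $o$, and put $c^-=c\setminus\{x_c\}$. Each point $y$ lies in exactly one set $c^-$; denote that block by $c(y)$ and put $w_y=w(y,x_{c(y)})$. For a bounded function $F$ on the points, define
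$$u_c=F|_c-F(x_c)\,w(x_c,\cdot),\qquad\|F\|_o^2=T\sum_c|u_c|_c^2.$$
Then $u_c(x_c)=0$, and telescoping gives
$$F(x)=\sum_{y\succeq x}\varphi(x,y)\,u_{c(y)}(y). \tag{3.2}$$
By (3.1) and (3.2), the map $F\mapsto(\sqrt T u_c)_c$ identifies $Y=\{F\text{ bounded}:\|F\|_o<\infty\}$ with an $\ell_2$-sum of Hilbert spaces, and point evaluations are continuous.

For a finitely supported function $a$ on the points, put
$$\langle F,a\rangle=\sum_xF(x)a(x),\qquad B(a)=\sum_{x,x'}\varphi(x,x')a(x)a(x')+T\|a\|_2^2.$$
Let $\mathcal A_s$ consist of those $a$ with $\sup_x\sum_{y\in\operatorname{supp}a}\varphi(x,y)\le sT$. This class is invariant under $G$ and under scalar multiplication, and $\mathcal A_s+\mathcal A_s\subset\mathcal A_{2s}$. The Schur test gives
$$\sum_{x,x'}\varphi(x,x')|a(x)||a(x')|\le sT\|a\|_2^2\qquad(a\in\mathcal A_s). \tag{3.3}$$

**Claim 1.** If $s\le T/(12\psi_+)$ and $0\ne a\in\mathcal A_s$, then $B(a)>0$ and
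$$\langle F,a\rangle^2\le\frac4{\psi_-}\|F\|_o^2\,B(a)\qquad(F\in Y).$$

Put
$$A_y=\sum_{x\preceq y}\varphi(x,y)a(x),\qquad R=\sum_c\ \sum_{\substack{y,y'\in c^-\\y\ne y'}}|A_y||A_{y'}|,\qquad\Sigma=\sum_yA_y^2+R.$$
By (3.2), $\langle F,a\rangle=\sum_c\sum_{y\in c^-}u_c(y)A_y$. So (3.1) and the Cauchy–Schwarz inequality give
$$\langle F,a\rangle^2\le\frac4T\|F\|_o^2\,\Sigma. \tag{3.4}$$
A pair $(x,x')$ contributes to $R$ at most once, namely when the two rays enter one block at different points $y,y'$. In that case $\varphi(x,y)\varphi(x',y')=\varphi(x,x')/w(y,y')\le2\varphi(x,x')$. Hence $R\le2sT\|a\|_2^2$ by (3.3).

Next,
$$\sum_{x,x'}\varphi(x,x')a(x)a(x')=\sum_y(1-w_y^2)A_y^2+\sum_c\ \sum_{\substack{y,y'\in c^-\\y\ne y'}}\big(w(y,y')-w_yw_{y'}\big)A_yA_{y'}.$$
To check this, let $y_0$ be the first common point of the rays from $x$ and $x'$. In the first sum on the right, the coefficient of $a(x)a(x')$ telescopes to $\varphi(x,y_0)\varphi(x',y_0)$. This equals $\varphi(x,x')$ unless the rays enter one block at different points, and then the second sum supplies the difference.

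Now $1-w_y^2\ge\psi_-/T$ and $|w(y,y')-w_yw_{y'}|\le2\psi_+/T$. Therefore
$$B(a)\ge\frac{\psi_-}T\Sigma-\frac{3\psi_+}TR+T\|a\|_2^2\ge\frac{\psi_-}T\Sigma+\frac T2\|a\|_2^2.$$
Together with (3.4), this proves Claim 1.

For such $s$, define a $G$-invariant seminorm by
$$q^{(s)}(F)^2=\sup_{0\ne a\in\mathcal A_s}\frac{\langle F,a\rangle^2}{B(a)}=\sup_{a\in\mathcal A_s}\big(2\langle F,a\rangle-B(a)\big).$$
It increases with $s$, and $q^{(s)}\le M\|\cdot\|_o$ with $M=2/\sqrt{\psi_-}$. Put $s_0=2/\psi_-$ and assume $s_0\le T/(12\psi_+)$.

**Claim 2.** With $C_1=2C_0\sqrt{s_0+1}$, every other end $o'$ satisfies
$$\|F\|_{o'}\le\|F\|_o+C_1q^{(s_0)}(F).$$

Let $\mathcal L$ be the set of points on the line joining $o$ and $o'$. At most two of them lie at a given distance from a given point. So a finitely supported restriction $a$ of $F|_{\mathcal L}$ belongs to $\mathcal A_{s_0}$, and $B(a)\le(s_0+1)T\|a\|_2^2$ by (3.3). It follows that
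$$\sum_{x\in\mathcal L}F(x)^2\le(s_0+1)T\,q^{(s_0)}(F)^2.$$
Passing from $o$ to $o'$ changes $u_c$ only for blocks on this line. If $x,x'$ are the two points of $\mathcal L$ in such a block, the change has seminorm at most $C_0(|F(x)|+|F(x')|)/T$ by (3.1). The triangle inequality in $\ell_2$ proves Claim 2. In particular, $Y$ does not depend on $o$.

**Claim 3.** For large $T$, the space $Y$ has an equivalent $G$-invariant norm satisfying $(P_K)$.

Choose $\delta>0$ and then $l$ so that $(1+C_1\sqrt\delta)^2(1+M^2/(l\delta))\le K$. These choices do not depend on $T$ or $W$. Require $T\ge12\psi_+2^ls_0$, and put $q_j=q^{(2^js_0)}$.

For $a,b\in\mathcal A_s$, the functions $a'=(a+b)/2$ and $b'=(a-b)/2$ lie in $\mathcal A_{2s}$. Since $B$ is quadratic,
$$2\langle F+F',a\rangle-B(a)+2\langle F-F',b\rangle-B(b)=2\big(2\langle F,a'\rangle-B(a')\big)+2\big(2\langle F',b'\rangle-B(b')\big).$$
So the $q_j$ satisfy the hypothesis of Lemma 2.5 with constant $1$. Hence
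$$n_o=\Big(\frac1l\sum_{j<l}q_j^2+\delta\|\cdot\|_o^2\Big)^{1/2}$$
satisfies $(P_{1+M^2/(l\delta)})$. By Claim 2 and $q_0\le n_o$, we have $n_{o'}\le(1+C_1\sqrt\delta)n_o$. The norm $\sup_on_o$ therefore proves Claim 3.

**Claim 4.** Assertions (i) and (ii) hold.

Put $v_y=\varphi(\cdot,y)$, so that $\gamma v_y=v_{\gamma y}$ for $\gamma\in G$, and let $v$ be any one of the $v_y$. Fix a block $c_0$. For a point $x$, let $x'$ be the nearest point of $c_0$, let $i(x)$ be the type of $x'$ in $c_0$, and put
$$\Theta\tau(x)=\tau(i(x))\,\varphi(x',x).$$

These functions belong to $Y$. Indeed, on a block $c\ne c_0$, the function $\Theta\tau$ is a multiple of $w(y_c,\cdot)$, where $y_c$ is the point of $c$ nearest to $c_0$. So $u_c=0$ off the ray from $c_0$ to $o$. Along that ray, $|u_c|_c$ is finite and decays geometrically by (3.1). The same argument applies to $v_y$.

Since $Y$ is reflexive, a bounded sequence that converges pointwise to an element of $Y$ converges weakly to it. If $y_n$ runs through the points of type $i$ in $c_0$, then $v_{y_n}\to\Theta(W(i,\cdot))$ pointwise. Mazur's theorem gives (ii).

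For (i), take $x_0$ of type $i$ in $c_0$. Choose $\gamma_n\in G$ that fix $x_0$ and send $c_0$ to distinct blocks. For each $x$, we have $(\gamma_n\Theta\tau)(x)=\tau(i)v_{x_0}(x)$ for all but at most one $n$. Mazur's theorem and transitivity give (i). Finally, divide $v$ and $\Theta$ by $\|v\|$. ∎

We cannot average over $G$, so the next lemma replaces it by a finite group.

**Lemma 3.2.** For every $K'>1$ there is $K>1$ with the following property. Let $X$ be a Banach space satisfying $(P_K)$, let $\gamma_1,\dots,\gamma_r$ be surjective linear isometries of $X$, and let $0<\delta\le1$. Then there are a normed space $Z$ satisfying $(P_{K'})$, a finite group $H$ acting on $Z$ by linear isometries, elements $h_1,\dots,h_r\in H$, and a linear map $\iota:X\to Z$ such that
$$\tfrac12\|x\|\le\|\iota x\|\le2\|x\|,\qquad\|h_j\iota x-\iota\gamma_jx\|\le\delta\|x\|\qquad(x\in X,\ 1\le j\le r).$$

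*Proof.* Choose $\eta>0$ with $(1+\eta)^4\le K'$. Choose $K\in(1,1+\eta]$ for which Lemma 2.6 holds with $\eta/2$. Put $\delta'=\delta^2/5$ and $t=1-\delta'$. Give the complexification $X_{\mathbb C}$ the norm
$$\|x+iy\|^2=\frac1\pi\int_0^{2\pi}\|x\cos\alpha-y\sin\alpha\|^2\,d\alpha.$$
It extends the norm of $X$, satisfies $(P_K)$, and is preserved by the $\gamma_j$.

Let $S$ be the shift $(SP)_k=P_{k+1}$ on $\ell_2(\mathbb Z;X_{\mathbb C})$. For $|z|<1$ put
$$B_z=(1-zS)^{-1}(1-zS^{-1}).$$
For real $z\in[0,t]$ and $Q=(1-zS)^{-1}P$, Lemma 2.6 gives
$$\|B_zP\|=\|SQ-zQ\|\le(1+\eta/2)\|Q-zSQ\|=(1+\eta/2)\|P\|.$$
By continuity, $\|B_z\|\le1+\eta$ on a connected open neighborhood $U$ of $[0,t]$ that is relatively compact in the unit disc. Let $\mu$ be the sum of a mass $1-t^2$ at $t$ and a positive multiple $\mu'$ of area measure on $U$, so small that
$$\int5(1-|z|^2)^{-1}\,d\mu'\le\delta'.$$

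For a formal power series $\Phi$ with coefficients in $X$, put
$$|\Phi|_n^2=\inf\Big\{\int\|P(z)\|^2d\mu:\ P\text{ holomorphic from the unit disc to }X_{\mathbb C},\ P\equiv\Phi\bmod z^n\Big\}.$$
This seminorm satisfies $(P_K)$.

Suppose that scalar functions $P_n\equiv z^d\bmod z^n$ are bounded in $L_2(\mu)$, where $n\to\infty$. They form a normal family on $U$, and every limit has Taylor series $z^d$ at $0$. Hence $P_n(t)\to t^d$. Thus the scalar seminorms satisfy $\liminf_n|z^d|_n^2\ge(1-t^2)t^{2d}$, and these lower bounds sum to $1$ over $d\ge0$. Using norming functionals, we can therefore fix $n$ such that
$$\sum_{d<n}|z^dx|_n^2\ge\tfrac14\|x\|^2\qquad(x\in X). \tag{3.5}$$

Let $\mathbb F$ be the free group on $\sigma_1,\dots,\sigma_r$, viewed as a tree with edges $\{y,y\sigma_j\}$. Let $\pi$ be its representation with $\pi(\sigma_j)=\gamma_j$. For $A\subset\mathbb F$, let $A^+$ be its closed $n$-neighborhood. For any $a:\mathbb F\to X$, any end $o$ and any finite $A$, put
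$$\Phi_{o,y}=\sum_{y'\preceq y}z^{d(y',y)}\pi(y')a(y'),\qquad\|a\|_{A,o}^2=\sum_{y\in A}|\Phi_{o,y}|_n^2,$$
where $y'\preceq y$ means that $y$ lies on the ray from $y'$ to $o$. This seminorm involves only the values of $a$ within distance $n-1$ of $A$. It is unchanged when $a$, $A$ and $o$ are all translated on the left by one element of $\mathbb F$.

**Claim 1.** For any two ends, $\|a\|_{A,o'}\le(1+\eta)\|a\|_{A^+,o}$.

Let $(y_k)_{k\in\mathbb Z}$ be the line from $o'$ to $o$. Off this line the two series agree. On it, write $\Phi_k=\Phi_{o,y_k}$. The vertices whose nearest point on the line is $y_k$ contribute $\Phi_k-z\Phi_{k-1}$ to $\Phi_k$. Hence
$$\Phi_{o',y_k}=\sum_{i\ge0}z^i(\Phi_{k+i}-z\Phi_{k+i-1}).$$
Choose holomorphic $P_k\equiv\Phi_k\bmod z^n$ when $y_k\in A^+$, and put $P_k=0$ otherwise. For $y_k\in A$, the function $(B_zP(z))_k$ is congruent to $\Phi_{o',y_k}$ modulo $z^n$. Integrate the bound $\|B_z\|\le1+\eta$ and take infima. This proves Claim 1.

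Let $b$ be the cardinality of a ball of radius $n$ in $\mathbb F$, and put $M^2=\mu(\mathbb C)b^2$. Choose $l\ge M^2/(\eta\delta')$, and put $s_0=n$ and $s_{j+1}=4nb\,s_j$. Free groups are residually finite, so there is a normal subgroup $\Gamma$ of finite index with no nontrivial element of length at most $s_l+2n$. Put $H=\mathbb F/\Gamma$. The quotient map is injective on sets of diameter at most $s_l+2n$.

Let $Z$ be the space of $\Gamma$-periodic functions $a:\mathbb F\to X$, with $H$ acting by left translation. Put $\|a\|_2^2=\sum_{h\in H}\|a(h)\|^2$.

A *configuration* $\mathcal C$ is a finite family of pairs $(A_i,o_i)$, where $A_i$ is a finite subtree and $o_i$ is an end, such that the sets $A_i^+$ map injectively onto pairwise disjoint subsets of $H$. Its size is $\sum_i|A_i|$. Put
$$\|a\|_{\mathcal C}^2=\sum_i\|a\|_{A_i,o_i}^2,\qquad q_j(a)=\sup\{\|a\|_{\mathcal C}:\ \mathcal C\text{ has size at most }s_j\}.$$
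Each $\|\cdot\|_{\mathcal C}$ satisfies $(P_K)$, and each $q_j$ is $H$-invariant. Truncating the series at degree $n-1$ and using the Cauchy–Schwarz inequality gives $q_j\le M\|\cdot\|_2$.

**Claim 2.** Let $j<l$. For any two configurations of size at most $s_j$, there is a configuration $\mathcal C''$ of size at most $s_{j+1}$ such that both seminorms are at most $(1+\eta)\|\cdot\|_{\mathcal C''}$.

The images of all sets $A_i^+$ from the two configurations cover at most $2bs_j$ vertices of the Cayley graph of $H$. Whenever two components of this set are at distance at most $2n$, join them by a shortest path. The resulting set has at most $s_{j+1}$ vertices, and its components are more than $2n$ apart. By the choice of $\Gamma$, each component lifts bijectively to a subtree $A_e''$ of $\mathbb F$. With arbitrary ends $o_e''$, these subtrees form a configuration $\mathcal C''$.

Consider either of the original configurations. Each $A_i^+$ is connected, so a translate $\kappa_iA_i^+$, with $\kappa_i\in\Gamma$, lies in some $A_e''$. These translates are disjoint. By periodicity and Claim 1,
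$$\|a\|_{A_i,o_i}=\|a\|_{\kappa_iA_i,\kappa_io_i}\le(1+\eta)\|a\|_{\kappa_iA_i^+,o_e''}.$$
Summing squares proves Claim 2.

Apply Claim 2 to configurations that nearly attain $q_j(a+a')$ and $q_j(a-a')$. This verifies the hypothesis of Lemma 2.5 with constant $K(1+\eta)^2$. Consequently the $H$-invariant norm
$$\|a\|_Z^2=\frac1l\sum_{j<l}q_j(a)^2+\delta'\|a\|_2^2$$
satisfies $(P_{K'})$.

**Claim 3.** The map $\iota x=x\mathbf 1_\Gamma$ and the elements $h_j=\sigma_j\Gamma$ satisfy the stated estimates.

Take $A$ to be the first $n$ vertices of a ray starting at the identity, and $o$ its end. Then (3.5) gives $\|\iota x\|_Z\ge q_0(\iota x)\ge\frac12\|x\|$.

For the upper bounds, let $a$ be supported on the two ends of one edge of the Cayley graph of $H$. If $\|a\|_{A_i,o_i}\ne0$, then $A_i^+$ contains a lift of this edge. By the definition of a configuration, no other point of the support lies in any $A_{i'}^+$. So only one index contributes. We may replace $a$ by its restriction to the lifted edge, and use the resulting polynomials $\Phi_{o,y}$ in the infimum.

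For $a=\iota x$, these polynomials are $z^d$ times a vector of norm $\|x\|$, for $d\ge0$. Thus
$$\|\iota x\|_{\mathcal C}^2\le\|x\|^2\int\frac{d\mu}{1-|z|^2}\le(1+\delta')\|x\|^2.$$
For $a=h_j\iota x-\iota\gamma_jx$, the vectors $\pi(y)a(y)$ at the two ends of the lifted edge are opposite and have norm $\|x\|$. Hence
$$\|a\|_{\mathcal C}^2\le\|x\|^2\int\Big(1+\frac{|1-z|^2}{1-|z|^2}\Big)d\mu\le\big(2(1-t)+\delta'\big)\|x\|^2=3\delta'\|x\|^2.$$
Adding the term $\delta'\|\cdot\|_2^2$ gives $\|\iota x\|_Z^2\le(1+2\delta')\|x\|^2$ and $\|a\|_Z^2\le5\delta'\|x\|^2=\delta^2\|x\|^2$. ∎

We now encode a convex function in a symmetric matrix. Each point is used twice, once for an upper bound and once for a lower bound.

**Lemma 3.3.** Let $K>1$ and $0<\varepsilon<1$. Let $P\subset\mathbb R^k$ be finite and nonempty, and let $g:\mathbb R^k\to\mathbb R$ be convex with $g\ge1$ on $P$. For all sufficiently large $T$, there are a finite-dimensional space $Z$ satisfying $(P_K)$, a finite group $H$ of linear isometries of $Z$, a vector $v$ with $\frac12\le\|v\|\le2$, and an affine map $L:\mathbb R^k\to Z$ such that, for all $a\in P$,
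$$\operatorname{dist}\Big(La,\ \Big(1+\frac{g(a)}T\Big)\operatorname{conv}(Hv)\Big)\le\frac1{T^2}, \tag{3.6}$$
$$\operatorname{dist}\Big(\Big(1+\frac{g(a)-\varepsilon}T\Big)v,\ \operatorname{conv}(HLa)\Big)\le\frac1{T^2}. \tag{3.7}$$

*Proof.* For $b\in P$, choose an affine function $\ell_b\le g$ with $\ell_b(b)=g(b)$, and put $\lambda_b=1+g(b)/T$. Let $I$ consist of $P$ and a second copy $\{b^*:b\in P\}$. Define
$$W(a,b)=\frac1{\lambda_a\lambda_b},\qquad W(a,b^*)=W(b^*,a)=\frac{1+(\ell_b(a)-\varepsilon)/T}{\lambda_a},\qquad W(a^*,b^*)=1-\frac1T.$$
As $T\to\infty$, the corresponding entries of $T(1-W)$ tend to the positive numbers
$$g(a)+g(b),\qquad g(a)-\ell_b(a)+\varepsilon,\qquad 1.$$
So Lemma 3.1 applies for large $T$. We use it with the constant that Lemma 3.2 requires in order to produce $(P_K)$.

Define an affine map $t\mapsto\tau_t$ from $\mathbb R^k$ to $\mathbb R^I$ by
$$\tau_t(b)=1/\lambda_b,\qquad\tau_t(b^*)=1+(\ell_b(t)-\varepsilon)/T.$$
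For $a\in P$, we have $\tau_a=\lambda_aW(a,\cdot)$ and $\tau_a(a^*)=1+(g(a)-\varepsilon)/T$. By Lemma 3.1, the map $Lt=\Theta\tau_t$ satisfies (3.6) and (3.7) in $Y$, with $G$ in place of $H$ and with distance zero.

Finitely many elements of $G$ suffice to make all these distances less than $1/(4T^2)$. Apply Lemma 3.2 to these elements with a sufficiently small $\delta$, and replace $v$ and $L$ by $\iota v$ and $\iota L$. Finally, restrict to the span of the $H$-orbits of $\iota v$ and of $\iota L(\mathbb R^k)$, which is finite-dimensional. ∎

**Theorem 3.1.** For every $K\in(1,2)$ there is an $\ell_2$-sum $E$ of countably many finite-dimensional spaces such that $E$ satisfies $(P_K)$ and every kernel on $E$ is universal. The space $E$ has an equivalent norm that is uniformly smooth and $p$-uniformly convex for some $p\ge2$.

*Proof.* Consider all data $(k,P,g,\varepsilon,T)$ admissible in Lemma 3.3 such that $P\subset\mathbb Q^k$, $\varepsilon\in\mathbb Q$, $T\in\mathbb N$, and $g$ is a maximum of finitely many affine functions with rational coefficients. There are countably many such data. Let $E$ be the $\ell_2$-sum of the corresponding spaces $Z$, each repeated infinitely often. Then $E$ satisfies $(P_K)$, and Lemma 2.1 gives the last assertion.

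Let $f$ be a kernel on $E$. Take $\xi$ and $x_0$ from Lemma 2.3. Replacing $f$ by $f(x_0+R\,\cdot)-f(x_0)-R\xi$, with $R>0$, does not change its blow-ups. For small $R$ we obtain constants $c,\Lambda>0$ such that
$$f(0)=0,\qquad f(x)\ge c\ \text{ for }\|x\|\ge\tfrac12,\qquad f\text{ is }\Lambda\text{-Lipschitz on }\{\|x\|<12\}. \tag{3.8}$$

Fix $P,g,\varepsilon$ as above, and put $b=\max_Pg$. Take a large integer $T\ge b$, and let $Z,H,v,L$ be the corresponding objects. By (3.6), $\|La\|\le5$ for $a\in P$. Fix an integer $n>400\Lambda^2|P|T^4$. For $\mathbf h=(h_1,\dots,h_n)$ uniformly distributed in $H^n$, use $n$ copies of $Z$ in $E$ to define
$$j_{\mathbf h}x=n^{-1/2}(h_1x,\dots,h_nx),\qquad\bar f(x)=\mathbb E\,f(j_{\mathbf h}x)\qquad(x\in Z).$$
Each $j_{\mathbf h}$ is a linear isometric embedding. The function $\bar f$ is convex and $H$-invariant, and it satisfies (3.8) on $Z$.

**Claim 1.** There are $\rho\in[1,2]$, $\kappa\ge c$ and $\phi_0\in\mathbb R$ such that
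$$\Big|\bar f(\rho La)-\phi_0-\frac{\kappa g(a)}T\Big|\le\frac{\kappa\varepsilon}T+\frac{8\Lambda b^2+2\Lambda}{T^2}\qquad(a\in P).$$

The function $\phi(\lambda)=\bar f(\lambda v)$ is convex, and its right derivative $\phi'$ lies in $[c,2\Lambda]$ on $[1,4]$. Put $\omega=1+b/T$. At least $T/(2b)$ of the powers $1,\omega,\omega^2,\dots$ lie in $[1,2]$. For one of them, say $\rho$, we therefore have $\phi'(\rho\omega)-\phi'(\rho)\le4\Lambda b/T$. With $\kappa=\rho\phi'(\rho)$ and $\phi_0=\phi(\rho)$, this gives
$$\big|\phi\big(\rho(1+y/T)\big)-\phi_0-\kappa y/T\big|\le8\Lambda b^2/T^2\qquad(0\le y\le b).$$
On the other hand, convexity, invariance, (3.6) and (3.7) give
$$\phi\Big(\rho\Big(1+\frac{g(a)-\varepsilon}T\Big)\Big)-\frac{2\Lambda}{T^2}\le\bar f(\rho La)\le\phi\Big(\rho\Big(1+\frac{g(a)}T\Big)\Big)+\frac{2\Lambda}{T^2}.$$
Claim 1 follows.

**Claim 2.** Some $\mathbf h$ satisfies $|f(j_{\mathbf h}\rho La)-\bar f(\rho La)|\le T^{-2}$ for all $a\in P$.

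Let $\|x\|\le10$. Take a subgradient of $f$ at $j_{\mathbf h}x$, and let $\zeta_1,\dots,\zeta_n$ be its restrictions to the $n$ copies of $Z$. Then $\sum_i\|\zeta_i\|^2\le\Lambda^2$. By the subgradient inequality, changing $h_i$ lowers $f(j_{\mathbf h}x)$ by at most $20\|\zeta_i\|/\sqrt n$. Lemma 2.4 gives
$$\operatorname{Var}f(j_{\mathbf h}x)\le400\Lambda^2/n.$$
Chebyshev's inequality, a union bound over $P$, and the choice of $n$ prove Claim 2.

**Claim 3.** The kernel $f$ is universal.

By Claims 1 and 2,
$$\Big|\frac T\kappa\big(f(j_{\mathbf h}\rho La)-\phi_0\big)-g(a)\Big|\le\varepsilon+\frac{8\Lambda b^2+2\Lambda+1}{cT}\qquad(a\in P).$$
The right side is less than $2\varepsilon$ for large $T$.

Now let $g$ be any convex function on $\mathbb R^k$. On each finite subset of $\mathbb Q^k$, it can be approximated arbitrarily well, up to an additive constant, by the piecewise affine functions used above. Let these finite sets increase to $\mathbb Q^k$ while the errors tend to zero. We obtain convergence in (2.2) on $\mathbb Q^k$, and Lemma 2.2 makes it uniform on bounded sets. ∎

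**Remark 3.1.** The class of kernels does not change under renorming. So we may give $E$ the uniformly smooth, $p$-uniformly convex norm of Theorem 3.1, which places it in the setting of [5].

**Corollary 3.1.** Let $f$ be a Gâteaux differentiable kernel on the space $E$ of Theorem 3.1. Let $t_1,\dots,t_r\in\mathbb R^k$ and $c_{ij}\in\mathbb R$. Suppose that
$$\sum_{i,j}c_{ij}D_f(Lt_i,Lt_j)\ge0\quad\text{for every affine map }L:\mathbb R^k\to E.$$
Then $\sum_{i,j}c_{ij}D_g(t_i,t_j)\ge0$ for every differentiable convex function $g$ on $\mathbb R^k$.

*Proof.* By (2.2) and Lemma 2.2, $\lambda_\nu D_f(L_\nu t_i,L_\nu t_j)\to D_g(t_i,t_j)$. ∎

We turn to inertia. An *extrapolation rule of memory* $m\ge0$ consists of finitely many nonzero numbers $\beta_j$ with sum $1$, and distinct vectors $\sigma_j=(\sigma_{j0},\dots,\sigma_{jm})$, each with coordinate sum $1$. The rule is a *dual average* if all $\beta_j$ are positive and every $\sigma_j$ is a unit coordinate vector.

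**Algorithm 3.1.**

**Initialization:** Take a regular kernel $f$, an extrapolation rule, and closed convex sets $C_1,\dots,C_N$ with $\Xi=\bigcap_iC_i\ne\emptyset$. Indices of the sets are read modulo $N$. Choose an anchor $u$, weights $\alpha_n\in[0,1]$ and initial points $x_{-m},\dots,x_0$.

**Iterative steps:** For $n\ge0$, proceed as follows.

**Step 1.** Put
$$\xi_n=\sum_j\beta_j\,\nabla f\Big(\sum_{i=0}^m\sigma_{ji}x_{n-i}\Big).$$

**Step 2.** Put
$$x_{n+1}=\operatorname*{argmin}_{x\in C_{n+1}}\big\{f(x)-\langle\alpha_n\nabla f(u)+(1-\alpha_n)\xi_n,\,x\rangle\big\}.$$

The minimizer exists and is unique in both cases considered below. For $f=f_p$, Step 2 applies the Bregman projection $\Pi_{C_{n+1}}$. These projections are the basic examples of Bregman relatively nonexpansive mappings.

**Theorem 3.2.** Let $E$ be the space of Theorem 3.1 and $f$ any regular kernel on $E$. Consider any extrapolation rule of memory $m$ that is not a dual average, and put $N=m+2$. Then there are a point $z\in E$ and a nonconstant $N$-periodic sequence $(y_n)$ in $E$ with the following property.

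For every $u\in E$ there is $\bar\alpha>0$ such that, whenever all $\alpha_n\le\bar\alpha$, Algorithm 3.1 with $C_i=[z,y_i]$ and initial points $y_{-m},\dots,y_0$ produces $x_n=y_n$ for all $n$. In particular, the iterates are bounded and do not converge weakly.

*Proof.* Let $e_n$, $n\in\mathbb Z/N\mathbb Z$, be the standard basis of $\mathbb R^N$, and put $a_{j,n}=\sum_i\sigma_{ji}e_{n-i}$. Let $P$ consist of all the points $e_n$ and $a_{j,n}$. Every point of $P$ has coordinate sum $1$. For fixed $n$, the points $a_{j,n}$ are distinct, and their $(n+1)$-st coordinate is zero because $N=m+2$.

**Claim 1.** There are a convex function $g_0$, vectors $s(a)\in\mathbb R^N$ for $a\in P$, and $\omega>0$ such that
$$g_0(a')\ge g_0(a)+s(a)\cdot(a'-a)\qquad(a,a'\in P), \tag{3.9}$$
$$\sum_j\beta_j\,s(a_{j,n})_{n+1}-s(e_{n+1})_{n+1}=\omega\qquad\text{for all }n. \tag{3.10}$$

*Case* 1. Some $\beta_j$ is negative. Take $g_0(t)=\sum_n\max(0,-t_n)$. Put $s(a)_n=-1$ if the $n$-th coordinate of $a$ is negative, or if $a=a_{j,n-1}$ for some $j$ with $\beta_j<0$. Put $s(a)_n=0$ otherwise. In the second alternative the $n$-th coordinate of $a$ is zero, so $s(a)$ is always a subgradient of $g_0$ at $a$. Equation (3.10) holds with $\omega=\sum_{\beta_j<0}|\beta_j|$.

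*Case* 2. All $\beta_j$ are positive, so some $\sigma_j$ is not a coordinate vector. Take $g_0=0$. Put $s(a)=0$ if $a$ is one of the $e_n$, and $s(a)=(1,\dots,1)$ otherwise. Then (3.9) holds because all coordinate sums are equal. In (3.10), $\omega$ is the sum of those $\beta_j$ for which $\sigma_j$ is not a coordinate vector.

**Claim 2.** There are $z$ and an $N$-periodic sequence $(y_n)$ such that
$$\Big\langle\sum_j\beta_j\nabla f\Big(\sum_i\sigma_{ji}y_{n-i}\Big)-\nabla f(y_{n+1}),\ y_{n+1}-z\Big\rangle>0\qquad\text{for all }n. \tag{3.11}$$

With $\varepsilon=\omega/4$, put
$$g(t)=\max_{a\in P}\big\{g_0(a)+s(a)\cdot(t-a)+\varepsilon(2a\cdot t-|a|^2)\big\}.$$
By (3.9), at $t=a\in P$ the maximum is attained only by the index $a$. So $g$ is affine near $a$, with gradient $s(a)+2\varepsilon a$. By (3.10),
$$\sum_j\beta_j\,\partial_{n+1}g(a_{j,n})-\partial_{n+1}g(e_{n+1})=\omega-2\varepsilon>0.$$
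By Theorem 3.1 and Lemma 2.2, these $N$ expressions remain positive when $g$ is replaced by a suitable function $\lambda f\circ L-\ell$. The contribution of $\ell$ cancels because $\sum_j\beta_j=1$. With $z=L(0)$ and $y_n=L(e_n)$, this is (3.11).

The sequence $(y_n)$ is not constant, since otherwise the left side of (3.11) would vanish. As there are only $N$ inequalities, they persist when the extrapolated gradient is averaged with $\nabla f(u)$ using a sufficiently small weight. The resulting inequality is the optimality condition saying that the minimizer in Step 2 over $[z,y_{n+1}]$ is $y_{n+1}$. Induction completes the proof. ∎

**Remark 3.2.** Every sequence $\alpha_n\to0$ satisfies the smallness condition after finitely many terms are discarded. Thus Theorem 3.2 includes sequences with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Theorem 3.3.** Let $E$ be any $p$-uniformly convex and uniformly smooth Banach space, and let $f=f_p$. In Algorithm 3.1, take $\xi_n=\sum_{i=0}^m\beta_iJ_E^px_{n-i}$, where $\beta_i\ge0$, $\beta_0>0$ and $\sum_i\beta_i=1$. If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then $x_n\to z=\Pi_\Xi u$ in norm.

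*Proof.* Write $D=D_{f_p}$, and put
$$d_n=D(z,x_n),\qquad e_n=D(x_{n+1},x_n),\qquad b_n=D(z,u)-D(x_{n+1},u).$$
The optimality condition in Step 2 and (2.1) give
$$d_{n+1}\le(1-\alpha_n)\Big(\sum_i\beta_id_{n-i}-\beta_0e_n\Big)+\alpha_nb_n.$$
Since $b_n\le D(z,u)$, the sequences $(d_n)$ and $(x_n)$ are bounded. Put $\Psi_n=\sum_{i=0}^m(\beta_i+\dots+\beta_m)d_{n-i}$. Then $\Psi_{n+1}-\Psi_n=d_{n+1}-\sum_i\beta_id_{n-i}$. So, for large $n$,
$$\Psi_{n+1}\le\Psi_n-\tfrac12\beta_0e_n+\alpha_n(b_n-\beta_0d_n). \tag{3.12}$$

Put $R=N+m$ and $s_k=\Psi_{kR}$. Over the window $kR\le n<(k+1)R$, let $\bar e_k$ and $\bar\alpha_k$ be the sums of $e_n$ and $\alpha_n$, and let $\chi_k$ be the maximum of $b_n-\beta_0d_n$. Then, for large $k$,
$$s_{k+1}\le s_k-\tfrac12\beta_0\bar e_k+\bar\alpha_k\chi_k,\qquad\chi_k\le D(z,u).$$

Fix $\varepsilon>0$. Suppose that $\bar e_k\to0$ and $s_{k+1}\ge\varepsilon$ along a subsequence. The diameter of $\{x_{kR},\dots,x_{(k+1)R}\}$ then tends to zero, and this set meets every $C_i$. So its weak cluster points lie in $\Xi$. Weak lower semicontinuity of $D(\cdot,u)$ and the definition of $z$ give $\limsup b_n\le0$ on these windows. The values $d_n$ on a window are asymptotically equal, so $\liminf d_n\ge\varepsilon/(m+1)$ there. Hence $\limsup\chi_k<0$ along the subsequence.

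Consequently there is $\delta>0$ such that, for large $k$, the inequality $s_{k+1}\ge\varepsilon$ implies either $\bar e_k\ge\delta$ or $\chi_k\le-\delta$. Since $\bar\alpha_k\to0$, in all cases
$$s_{k+1}\le\max\{\varepsilon,\ s_k-\delta\bar\alpha_k\}\qquad\text{for large }k.$$
As $\sum_k\bar\alpha_k=\infty$, we obtain $\limsup s_k\le\varepsilon$. Thus $s_k\to0$. By (3.12), $\Psi_n\to0$, so $d_n\to0$ and $x_n\to z$. ∎

## 4. Illustrative examples

Throughout this section, $E$ is the space of Theorem 3.1 and $f$ is any regular kernel on it.

**Example 4.1.** For $0<\theta<1$, consider the reflected, dual and primal inertial steps
$$(1-\theta)\nabla f(x_n)+\theta\nabla f(2x_n-x_{n-1}),$$
$$\nabla f(x_n)+\theta\big(\nabla f(x_n)-\nabla f(x_{n-1})\big),$$
$$\nabla f\big(x_n+\theta(x_n-x_{n-1})\big).$$
The first is (1.2) with a constant weight. None is a dual average. By Theorem 3.2, each has a cycle of length three on three segments with a common endpoint, however small $\theta$ is.

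For the first two steps, the vectors $s(a)$ in the proof do not depend on $\theta$, the margin is $\omega=\theta$, and (3.11) is affine in $\theta$. Given $[\theta_-,\theta_+]\subset(0,1)$, take $\varepsilon=\theta_-/4$ in Claim 2 and arrange (3.11) at both endpoints. The same cycle then occurs for every sequence of weights $\theta_n\in[\theta_-,\theta_+]$.

**Example 4.2.** A second inertial term does not help. Let $\theta_1>0$ and $\theta_2\in\mathbb R$, and consider the two-step coefficients
$$(1+\theta_1,\ \theta_2-\theta_1,\ -\theta_2).$$
Whether applied to the last three points or to their gradients, they do not define a dual average. So Algorithm 3.1 has a nonconstant cycle on four segments for small anchor weights.

**Example 4.3.** Let $0<\varepsilon<1/2$. Let $g$ be a convex function on $\mathbb R$ whose derivative is $0$ on $(-\infty,-\varepsilon]$, affine on $[-\varepsilon,0]$, and $1$ on $[0,\infty)$. Then
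$$D_g(1,-\varepsilon)=1+\tfrac\varepsilon2,\qquad D_g(-\varepsilon,1)=D_g(0,-\varepsilon)=\tfrac\varepsilon2,$$
$$D_g(1,0)=D_g(1,2)=0,\qquad D_g(-\tfrac12,0)=\tfrac{1-\varepsilon}2.$$
By Corollary 3.1, there is no constant $C$ for which any one of the following holds for all $x,y,z\in E$:
$$D_f(x,y)\le C\,D_f(y,x),$$
$$D_f(x,z)\le C\big(D_f(x,y)+D_f(y,z)\big),$$
$$D_f\Big(\frac{x+y}2,\frac{x+z}2\Big)\le C\,D_f(y,z).$$
Thus the symmetry and triangle scaling hypotheses recalled in the introduction fail for every regular kernel on $E$.

## 5. Conclusions

Uniform convexity and uniform smoothness control the size of Bregman distances. Theorem 3.1 shows that they need not control their local shape, even after the best choice of kernel: on one such space, every continuous coercive convex function has all finite-dimensional convex functions as blow-ups. On that space, every constant-coefficient rule for cyclic Bregman projections, other than an average of past gradients, admits cycles for small anchor weights. A convergence theorem for Algorithm 3.1 covering all uniformly smooth, $p$-uniformly convex spaces and all $p$ must therefore vary or safeguard the inertial weights, as is done in [5].

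Two questions remain open here. We do not know whether the space in Theorem 3.1 can be made $2$-uniformly convex. We also do not know whether a version without rescaling holds: given a finite-dimensional norm with power-type moduli of convexity and smoothness, is there a superreflexive space that contains it almost isometrically under every equivalent norm?
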